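# PrivCover: a Cube-Root Law for Privately Mining Databases with Few Maximal Frequent Itemsets

Claude

*Autonomous unpublished manuscript*

***Abstract*—A database can have exponentially many frequent itemsets but only a few maximal ones. Superset-first miners try to exploit this under differential privacy, yet the accuracy they can reach has not been known. We determine it for databases that have at most $M$ maximal frequent itemsets, each of at most $m$ items, at every threshold within $\alpha$ of a given threshold $\tau$. The task is to report all itemsets with support at least $\tau$, and none with support below $\tau-\alpha$.**

**This paper proposes *PrivCover*, an $(\varepsilon,\delta)$-differentially private algorithm that attains $\alpha=\sqrt M\,m^{1/3}/\varepsilon$ for $\varepsilon\le1$ and $\tau>\alpha$, up to factors polylogarithmic in the number of items, $M$, $1/\varepsilon$ and $1/\delta$. Its running time is polynomial in the input size and the number of closed itemsets with support at least $\tau-\alpha$. We prove a matching lower bound when $m$ and $\tau$ are large, there are at least $Mm$ items, and $0<\delta\le\varepsilon/(Mm^2)$. Thus the number of maximal itemsets is paid for at a square-root rate, and their length at a cube-root rate.**

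## I. INTRODUCTION

Differential privacy [2] limits what a published analysis reveals about any one record. We study it for frequent itemset mining, where each record is a set of items and the analyst wants all sets of items that occur in at least $\tau$ records. A private algorithm must blur this threshold by some amount $\alpha$. The question is how small $\alpha$ can be.

Most solutions divide the privacy budget among the reported or candidate itemsets, so their error grows with the number $k$ of results. Wang et al. [1] took a different route in *PrivSuper*. Their algorithm searches for maximal frequent itemsets (MFIs) and reports all subsets of these at no further cost. Since $M$ MFIs of length $m$ can represent about $M2^m$ itemsets, the potential saving is exponential. However, *PrivSuper* estimates its number of paid steps heuristically and has no accuracy guarantee. It leaves open what the superset-first idea is worth.

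This paper answers that question for databases whose MFIs are few and of bounded length at all thresholds near $\tau$. Under $(\varepsilon,\delta)$-differential privacy, in the parameter range of Theorems 1 and 3, the optimal error is

$$\alpha=\tilde\Theta\big(\sqrt M\;m^{1/3}/\varepsilon\big).$$

The bound has no dependence on $k$, on the number of records, or on their length.

The exponent of $m$ is unexpected. The answer lists up to $Mm$ items, and deciding that many unrelated threshold questions requires error about $\sqrt{Mm}/\varepsilon$. Our algorithm, *PrivCover*, does better because supports in such a database cannot be unrelated. It arranges the relevant transactions into about $m^{1/3}$ slices, so that a transaction influences only about $m^{2/3}$ items of an MFI. The lower bound shows that the factors $\sqrt M$ and $m^{1/3}$ must multiply. It uses a new multi-scale fingerprinting construction.

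Section II gives background and earlier work. Section III states the guarantees and outlines *PrivCover*. Section IV presents its core, the slicing mechanism. Section V supplies the remaining steps and the analysis. Section VI proves the lower bounds, and Section VII concludes.

## II. BACKGROUND

### A. Differential Privacy

Two databases are *neighbors* if one is the other plus one record.

*Definition 1 (Differential Privacy).* An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if, for all neighbors $D,D'$ and events $O$,
$$\Pr[\mathcal A(D)\in O]\le e^\varepsilon\Pr[\mathcal A(D')\in O]+\delta.$$
When $\delta=0$, it is $\varepsilon$-DP.

We use the following standard facts [3].

- Laplace noise of scale $s/\varepsilon$ gives $\varepsilon$-DP at $\mathcal L_1$ sensitivity $s$.
- Gaussian noise of standard deviation $s\sqrt{2\ln(1.25/\delta)}/\varepsilon$ gives $(\varepsilon,\delta)$-DP at $\mathcal L_2$ sensitivity $s$, for $\varepsilon<1$.
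- A *selection at rate $\eta$* picks an option with probability proportional to $\exp(\eta\cdot\text{score})$ [4]. It is $2\eta$-DP if the scores have sensitivity 1. Among $N$ options, it misses the best score by more than $t$ with probability at most $Ne^{-\eta t}$.
- On databases $j$ records apart, $(\varepsilon,\delta)$-DP gives parameters $(j\varepsilon,\,je^{j\varepsilon}\delta)$.
- An adaptive sequence of $j$ algorithms, each $(\varepsilon,\delta)$-DP, is $\big(\sqrt{2j\ln(1/\delta')}\,\varepsilon+j\varepsilon(e^\varepsilon-1),\ j\delta+\delta'\big)$-DP.

We also need a form of the propose-test-release principle [21].

*Lemma 1 (Certified Composition).* Let $\mathcal A_1$ be $(a_1,b_1)$-DP. Suppose that for every $D$, the outcome $o=\mathcal A_1(D)$ is *certified for $D$* except with probability $b_2$. Suppose also that for each such $o$, each neighbor $D'$ and each event $O$,
$$\Pr[\mathcal A_2(D,o)\in O]\le e^{a_2}\Pr[\mathcal A_2(D',o)\in O]+b_3.$$
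Then releasing both outcomes is $(a_1+a_2,\,b_1+b_2+b_3)$-DP.

*Proof:* Fix an event, and let $f(o)$ be its probability on $D'$ given $o$. Its probability on $D$ is at most $b_2+b_3+\mathbb E_D\min\{1,e^{a_2}f(o)\}$. The last term is at most $b_1+e^{a_1+a_2}\mathbb E_{D'}f(o)$. ∎

### B. Frequent Itemset Mining under Differential Privacy

A database is a multiset of *transactions*, each a subset of $d$ items. The *support* $\theta(W)$ of an itemset $W$ is the number of transactions containing $W$. We write
$$\lambda_W(Y)=\theta(W)-\theta(W\cup Y)$$
for the *loss* from adding $Y$ to $W$, and $\lambda_W(i)$ when $Y=\{i\}$. Supports and losses are counts, so they have sensitivity 1.

An *MFI at threshold $t$* is an inclusion-maximal itemset with support at least $t$. An itemset is *closed* if every proper superset has smaller support. The *closure* of an itemset with positive support is the intersection of the transactions containing it. It is closed, and has the same support and losses. A list of itemsets *covers* all subsets of its members.

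**Objectives.** A family of itemsets is *$\alpha$-accurate* if it includes every itemset with support at least $\tau$, and none with support below $\tau-\alpha$. We do not release supports. We consider the following databases.

*Definition 2 (Compactness).* A database is *$(M,m)$-compact* on an interval if, at every integer threshold in the interval, it has at most $M$ MFIs and each has at most $m$ items.

Privacy is always required on all databases. Compactness is assumed only for accuracy.

**Earlier solutions.** Bhaskar et al. [5] select $k$ itemsets of length $m$ with error about $km\log d/\varepsilon$. Advanced composition replaces $k$ by $\sqrt k$, up to a logarithmic factor. *PrivBasis* [6] and transaction truncation [7] improve accuracy in practice. *NoisyCut* [8] claimed a budget independent of $k$, but is not private [9]. The large margin mechanism [10] finds a single itemset.

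**State of the art.** General query release answers all itemset queries at once. Its error grows as the square root of the number of records, under approximate privacy [11] and, by recent work, under pure privacy [12], [13]. PREM [14] has multiplicative error plus an additive term, so its error at threshold $\tau$ grows with $\tau$. None of these bounds benefits from having few MFIs. One exponential mechanism over all lists does benefit: it has error $O(Mm\log d/\varepsilon)$ (Section VI-B), but ranges over about $d^{Mm}$ lists. We know of no earlier bound sublinear in $Mm$ for our task.

**Related techniques.** Bun, Ullman and Vadhan [17] derived privacy lower bounds from the fingerprinting codes of Boneh and Shaw [15] and Tardos [16]. For $M=1$, the exponent $1/3$ in our lower bound is that of the Boneh–Shaw code. The multiplication by $\sqrt M$ and the matching algorithm are our contributions. Our proof uses Tardos's distribution and a correlation argument as in [18].

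The algorithm also borrows several ideas. The dummy option $\perp$ comes from [1]. Charging a record only until it is removed comes from private set cover [19], and slicing appears in [20]. Stabilizing a database by reweighting appears in [22]. Random isolation goes back to [23].

## III. PRIVCOVER FRAMEWORK

### A. Guarantees

Throughout Sections III–V, let $0<\varepsilon\le1$, $0<\delta,\beta\le1/2$, $1\le m\le d$, and
$$\ell=\big\lceil C\ln\big(dM/(\varepsilon\delta\beta)\big)\big\rceil .$$
The absolute constant $C$ is large enough that $2^\ell$ exceeds each of the finitely many polynomials in $d,M,\ell,1/\varepsilon,1/\delta,1/\beta$ that arise below.

*Theorem 1 (Correctness of PrivCover).* There is an integer $\alpha=O(\sqrt M\,m^{1/3}\ell^{11/2}/\varepsilon)$ such that the following hold for every integer $\tau>\alpha$. The algorithm takes $M$ and $m$ as inputs.

1. *PrivCover* is $(\varepsilon,\delta)$-DP.
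2. If $D$ is $(M,m)$-compact on $[\tau-\alpha,\tau+\alpha]$, then with probability at least $1-\beta$ it returns at most $2M$ itemsets, and the family they cover is $\alpha$-accurate.
3. With exact real arithmetic and sampling, its running time is polynomial in $|D|,d,M,\ell$ and the number of closed itemsets with support at least $\tau-\alpha$.

This applies to top-$k$ mining as follows. Let $\tau_k$ be the $k$-th largest support, which has sensitivity 1. Set $\tau=\lfloor\tau_k+\mathrm{Lap}(2/\varepsilon)-(2/\varepsilon)\ln(2/\beta)\rfloor$, and run *PrivCover* with parameters $(\varepsilon/2,\delta,\beta/2)$. Suppose $\tau_k>2\alpha$ and $D$ is $(M,m)$-compact on $[\tau_k-2\alpha,\tau_k+\alpha]$. Then, with probability at least $1-\beta$, the output covers the top $k$ itemsets and nothing with support below $\tau_k-2\alpha$.

### B. Small Losses Do Not Accumulate

For a database $E$, let $K_E(Y)$ be the set of its transactions that do not contain $Y$.

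*Definition 3 (Tameness).* $E$ is *$A$-tame* if fewer than $2^\ell$ distinct sets $K_E(Y)$ have size at most $A$, and $|K_E(Y)|\le A$ implies $|Y|\le m$.

Section V shows that compactness yields tame databases. Their key property is that many items with small individual losses have a small joint loss.

*Lemma 2 (Joint Loss).* Let $E$ be $A$-tame. If $\lambda_Z(i)\le a$ for all $i\in X$, and $|K_E(Z)|+\ell a\le A$, then $\lambda_Z(X)\le(\ell-1)a$.

*Proof:* Choose a minimal $X'\subseteq X$ with $K_E(Z\cup X')=K_E(Z\cup X)$. For each $i\in X'$, some transaction contains $Z$ and all of $X'$ except $i$. Hence distinct subsets $Y\subseteq X'$ give distinct sets $K_E(Z\cup Y)$. If $|X'|\ge\ell$, we obtain $2^\ell$ such sets of size at most $A$, a contradiction. So $|X'|\le\ell-1$. ∎

### C. Complete Algorithm

*PrivCover* starts with an empty list and runs at most $2M$ rounds. Each round has three steps.

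1. *Isolation* (Section V-A) either ends the search, or finds a short description of an uncovered, nearly maximal itemset $W$. It does not reveal $W$.
2. *Reweighting* (Section V-B) builds a database $E$ whose transactions all contain an MFI $T\supseteq W$.
3. *Slicing* (Section IV) is applied to $E$. It returns a superset of $T$ with nearly the same support, which is added to the list.

If a step aborts, the round adds nothing. Table I lists the parameters, which are explained where they are used.

TABLE I: Parameters

| Role | Values |
|---|---|
| Budget per round | $\varepsilon_0=\varepsilon/(4\sqrt{M\ell})$ |
| Isolation | $\eta_0=\varepsilon_0/(12\ell)$, $\Delta=\lceil2\ell/\eta_0\rceil$, $g=14\ell\Delta$ |
| Reweighting | $B=8\ell g$, $\varepsilon_1=\varepsilon_0/(4B)$ |
| Slicing | $\eta_1=\varepsilon_1/(100\ell)$, $\nu=\lceil2\ell/\eta_1\rceil$, $J=\lceil m^{1/3}\rceil$, $A=16\nu\ell J$ |
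| Error | $\alpha=2g+B+\lceil A/\Delta\rceil$ |

Here $B=O(\ell^4/\varepsilon_0)$ and $A/\Delta=O(\ell^5J/\varepsilon_0)$, so $\alpha$ has the order claimed in Theorem 1.

Every selection has at most $d+1$ options. We call a selection at rate $\eta_0$ (resp. $\eta_1$) *accurate* if its score is within $\Delta$ (resp. $\nu$) of the best. On any database, it is accurate except with probability $e^{-\ell}$.

## IV. SLICING MECHANISM

In this section, losses refer to the input database $E$. The goal is to keep every item common to all transactions, while returning an itemset that few transactions miss.

The mechanism first grows a public chain $Z_1\subseteq\dots\subseteq Z_{J+1}$. *Slice $k$* consists of the transactions that contain $Z_k$ but not $Z_{k+1}$. We abbreviate $\lambda_k=\lambda_{Z_k}$. Each slice then casts a soft vote against each item. The chain is built so that an item's vote is undecided in at most one slice. Thus a typical slice is sensitive on about $m/J$ items. The noise this requires, of order $\sqrt{m/J}$, is outweighed by $J$ votes once $J\approx m^{1/3}$.

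**Algorithm 1: Slicing**

1. Set $Z_1=\emptyset$. For each *stage* $k=1,\dots,J$, set $Z=Z_k$ and repeat the following selection at rate $\eta_1$. Item $j$ has score $\min\{\lambda_Z(j)-2\nu,\ 11\nu-\lambda_k(j)\}$, and $\perp$ has score 0. Add a selected item to $Z$. On $\perp$, set $Z_{k+1}=Z$ and end the stage. Abort if a stage makes $12\ell$ selections without $\perp$.
2. Let $c_k(j)=\lambda_k(j)-\lambda_{k+1}(j)$, the number of transactions in slice $k$ that miss $j$. Define
$$y_k(j)=\begin{cases}\min\{c_k(j),6\nu\}&\text{if }\lambda_{k+1}(j)\le3\nu+1,\\ 6\nu&\text{otherwise,}\end{cases}$$
$$e_k(j)=\max\big\{0,\ \min\{y_k(j)-3\nu,\ 6\nu-y_k(j)\}\big\}.$$
Let $b=\lfloor2m/J\rfloor+1$, and let $z_k$ be the $b$-th largest value of $e_k$ (zero if $b>d$). *Keep* slice $k$ if $z_k+\mathrm{Lap}(3/\varepsilon_1)<\nu/2$.
3. The *vote* of slice $k$ on $j$ is $(y_k(j)-4\nu)/\nu$, clipped to $[0,1]$. Let $F(j)$ be the sum of the votes of the kept slices. Add to each $F(j)$ independent Gaussian noise of standard deviation $\sigma=6\sqrt{b\ell}/(\nu\varepsilon_1)$. Return the set $S$ of items whose noisy value is below $J/4$.

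*Theorem 2 (Correctness of Slicing).* Let $\xi=30J\ell e^{-\ell}$. Algorithm 1 is $(\varepsilon_1,\xi)$-DP. If $E$ is $A$-tame, then with probability at least $1-\xi$, the set $S$ includes every item common to all transactions of $E$, and $|K_E(S)|\le A$.

*Proof:* We first record what accurate selections imply on any database. A selected item has score at least $-\nu$, so
$$\lambda_Z(j)\ge\nu\quad\text{and}\quad\lambda_k(j)\le12\nu. \tag{1}$$
When $\perp$ is selected, every item has score at most $\nu$. So if Step 1 does not abort, then for all $j$ and $k$,
$$\lambda_k(j)<10\nu\ \Longrightarrow\ \lambda_{k+1}(j)\le3\nu. \tag{2}$$

**Privacy of Step 1.** Let neighbors $E,E'$ differ in transaction $x$, and draw the transcript from $E$. Call $x$ *alive* while $Z\subseteq x$.

At a selection where $x$ is alive, only the scores of items outside $x$ differ, each by at most 1. Let $p$ be the probability under $E$ of selecting such an item. The normalizing constant under $E'$ is at most $1+(e^{\eta_1}-1)p$ times that under $E$. So the log-likelihood ratio of the outcome is at most $2\eta_1p$, plus $\eta_1$ if the outcome kills $x$.

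Since $(1-p)e^p\le1$, the quantity $\exp(\sum p)\cdot\mathbf 1[x\text{ alive}]$ is a supermartingale. Hence, except with probability $e^{-\ell}$, the sum of $p$ over selections that begin with $x$ alive is at most $\ell+1$.

After $x$ dies, each remaining selection of that stage contributes at most $2\eta_1$, and later stages do not depend on $x$. The total is at most $2\eta_1(\ell+1+12\ell)\le\varepsilon_1/3$. Thus Step 1 is $(\varepsilon_1/3,e^{-\ell})$-DP.

**Privacy of Step 2.** Call a chain certified for $E$ if (2) holds. Abort outcomes are trivially certified. For a certified chain, we claim that $y_k(j)$ can differ on a neighbor only through $c_k(j)$.

This is immediate unless $\lambda_{k+1}(j)\in\{3\nu+1,3\nu+2\}$ on $E$. In that case (2) gives $c_k(j)\ge7\nu-2$. Hence $c_k(j)\ge6\nu$ and $y_k(j)=6\nu$ on both databases, proving the claim.

The transaction $x$ lies in at most one slice. So at most one vector $y_k$ changes, by at most 1 per item. Therefore $(z_k)_k$ changes by at most 1 in $\mathcal L_1$, and Step 2 costs $\varepsilon_1/3$.

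**Privacy of Step 3.** Except with probability $Je^{-\ell}$, all Laplace variables have magnitude below $\nu/2$. Then every kept slice has $z_k<\nu$, so fewer than $b$ items have $y_k(j)\in[4\nu,5\nu]$. We add this condition to the certificate.

Since $y_k$ is integer-valued, only these items can have their vote changed, each by at most $1/\nu$. Thus $F$ changes by at most $\sqrt b/\nu$ in $\mathcal L_2$, and Step 3 costs $(\varepsilon_1/3,e^{-\ell})$.

Step 1 makes at most $12J\ell$ selections. Two applications of Lemma 1 now give $(\varepsilon_1,\xi)$-DP.

**Accuracy.** Let $E$ be $A$-tame. Assume that all selections are accurate, all Laplace variables have magnitude below $\nu/2$, and all Gaussian variables have magnitude at most $2\sigma\sqrt\ell$. This fails with probability at most $\xi$. Since $b\le3J^2$ and $\nu\varepsilon_1\ge200\ell^2$, we have $2\sigma\sqrt\ell<J/4$.

By (1), Lemma 2 and induction on $k$, each stage removes at most $12\nu(\ell-1)$ transactions. Each selected item removes at least $\nu$, so no stage aborts. Moreover, $|K_E(Z_{J+1})|\le12\nu\ell J$.

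Let $X=\{j:\lambda_{J+1}(j)\le4\nu\}$. Lemma 2 gives $|K_E(X)|\le A$, and tameness then gives $|X|\le m$.

Suppose $e_k(j)>0$. Then $\lambda_{k+1}(j)\le3\nu+1$ and $3\nu<c_k(j)<6\nu$, so $\lambda_k(j)<10\nu$. By (2),
$$\lambda_{k+1}(j)\le3\nu<\lambda_k(j).$$
As $\lambda_k(j)$ is nonincreasing in $k$, this holds for at most one $k$, and only if $j\in X$. Hence at most $m/b<J/2$ slices have $z_k>0$. More than $J/2$ slices are therefore kept.

An item common to all transactions has $F(j)=0$, and is returned. An item outside $X$ has $y_k(j)=6\nu$ for every $k$, so $F(j)>J/2$, and it is not returned. Thus $S\subseteq X$ and $|K_E(S)|\le A$. ∎

## V. IMPLEMENTATION OF PRIVCOVER

Supports and losses now refer to $D$. Selecting an itemset directly would cost about $m\log d/\varepsilon_0$ in error, which is too much. We instead identify it through a few answers about its losses.

### A. Implementation of Isolation

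Define
$$\mu_0(W)=\max\Big\{2g-|\theta(W)-\tau|,\ \ \min\big\{\theta(W)-\tau,\ \tau-\max_{i\notin W}\theta(W\cup\{i\})\big\}\Big\},$$
$$\mu(W)=\min\Big\{\mu_0(W),\ \ \max_{Y}\min\big\{B-\lambda_W(Y),\ \min_{i\notin Y}\lambda_W(i)-6g\big\}\Big\}.$$
Empty maxima are 0 and empty minima are $+\infty$.

If $\mu_0(W)>0$, then either $|\theta(W)-\tau|<2g$, or $W$ is an MFI at $\tau$. Let $C_W=\{i:\lambda_W(i)<6g\}$. If $\mu(W)>0$, the maximizing $Y$ contains $C_W$. So on every database,
$$\mu(W)>0\ \Longrightarrow\ \lambda_W(C_W)<B. \tag{3}$$

For sets of items $P$ and $Q$, let $q(P,Q)$ be the larger of 0 and
$$\max_{W\text{ uncovered}}\ \min\Big\{\mu(W),\ \min_{i\in P}\big(5g-\lambda_W(i)\big),\ \min_{i\in Q}\big(\lambda_W(i)-5g\big)\Big\}.$$
Here "uncovered" refers to the current list. The function $q$ is integer-valued and has sensitivity 1, being built from maxima and minima of shifted counts and their negatives.

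**Algorithm 2: Isolation** (all selections at rate $\eta_0$)

1. Select between *continue*, with score $q(\emptyset,\emptyset)$, and *stop*, with score $g-2\Delta$. On *stop*, *PrivCover* returns its list.
2. Set $P=Q=\emptyset$ and $r=g-3\Delta$.
3. Repeat $2\ell$ times the following selection. Item $i$ has score
$$s(i)=\min\{q(P\cup\{i\},Q),\ q(P,Q\cup\{i\})\},$$
and $\perp$ has score $r-3\Delta$. On $\perp$, return $(P,Q,r)$. Otherwise add the selected item to $P$ or $Q$ by a fair coin, and decrease $r$ by $4\Delta$.
4. Abort.

The algorithm makes at most $2\ell+1$ selections, so it is $(\varepsilon_0/2)$-DP. Always $3\Delta\le r\le g$.

If the selections are accurate, then $q(P,Q)\ge r$ throughout Step 3, and a returned triple satisfies $s(i)\le r-2\Delta$ for all $i$. We call a triple with these two properties *certified for $D$*. Its *witness* is an uncovered $W$ attaining $q(P,Q)$.

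Put $v(i)=q(P\cup\{i\},Q)$. For a certified triple with witness $W$,
$$\lambda_W(i)\le4g\ \Rightarrow\ v(i)\ge r,\qquad\lambda_W(i)\ge6g\ \Rightarrow\ v(i)\le r-2\Delta. \tag{4}$$
The first implication holds because $5g-\lambda_W(i)\ge g\ge r$. For the second, $W$ shows that $q(P,Q\cup\{i\})\ge r$, so the bound on $s(i)$ must come from $v(i)$.

Let $D_W$ be the database of transactions of $D$ that contain $W$.

*Lemma 3 (Consequences of Compactness).* Let $D$ be $(M,m)$-compact on $[\tau-\alpha,\tau+\alpha]$.

(a) If $\mu_0(W)>0$, then $D_W$ is $(\alpha-2g)$-tame.

(b) If some itemset with support at least $\tau$ is uncovered, then $q(\emptyset,\emptyset)\ge g$.

(c) The probability that all selections of Algorithm 2 are accurate and it aborts is at most $2^{-\ell}$.

*Proof:* A closed itemset with support exactly $t$ is an MFI at $t$. So at most $(2\alpha+1)M$ closed itemsets have support in $[\tau-\alpha,\tau+\alpha]$.

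(a) Suppose $\lambda_W(Y)\le\alpha-2g$. Then $\theta(W\cup Y)\ge\tau-\alpha$, so $|Y|\le m$. The closure of $W\cup Y$ determines $K_{D_W}(Y)$. This closure either has support in $[\tau-\alpha,\tau+\alpha]$ or equals $W$. That leaves at most $(2\alpha+1)M+1<2^\ell$ possibilities.

(b) Extend the uncovered itemset to an MFI $W$ at threshold $\tau-g$. Then $W$ is uncovered. If $\theta(W)\le\tau+g$, the first term of $\mu_0(W)$ is at least $g$. Otherwise the second is.

Take $Y=\{i:\lambda_W(i)<7g\}$. By (a) and Lemma 2, applied to $D_W$ with $Z=\emptyset$, we have $\lambda_W(Y)\le7\ell g\le B-g$. Hence $\mu(W)\ge g$.

(c) At most $(2\alpha+2)M<2^\ell$ closed itemsets have $\mu_0>0$. Call one *consistent* if its losses are below $5g$ on $P$ and at least $5g$ on $Q$. Whichever item is selected, a consistent itemset survives the coin with probability $1/2$. So some itemset survives $2\ell$ coins with probability at most $2^{-\ell}$. But accurate selections keep $q(P,Q)>0$, and then the closure of a maximizer is consistent. ∎

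### B. Implementation of Reweighting

Given $(P,Q,r)$, let $u(x)=\max_{i\notin x}v(i)$ for each transaction $x$ of $D$. Let $w(x)$ be $r-1-u(x)$, clipped to $[0,\Delta]$. The database $E(D)$ has $w(x)$ copies of each $x$. It is never released.

*Lemma 4 (Stability of Reweighting).* If $(P,Q,r)$ is certified for $D$, then $E(D)$ and $E(D')$ are at most $2B$ records apart for every neighbor $D'$.

*Proof:* Let $W$ be the witness. Each $u(x)$ changes by at most 1 between $D$ and $D'$.

If $x\not\supseteq W$, then (4) gives $u(x)\ge r$, so $x$ has weight 0 in both databases. If $x\supseteq C_W$, then (4) gives $u(x)\le r-2\Delta$, so $x$ has weight $\Delta$ in both.

By (3), fewer than $B$ transactions of $D$ remain, and each weight changes by at most 1. The added or removed transaction accounts for at most $\Delta\le B$ further copies. ∎

Lemma 4 does not assume compactness. This is why $\mu$ includes the test in (3).

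### C. Proof of Theorem 1

**Privacy.** Fix the list at the start of a round. Isolation is $(\varepsilon_0/2)$-DP. Except with probability $(2\ell+1)e^{-\ell}$, it stops, aborts, or returns a certified triple. For a certified triple, Lemma 4, Theorem 2 and group privacy show that slicing costs $(\varepsilon_0/2,4B\xi)$.

By Lemma 1, a round is $(\varepsilon_0,\delta_0)$-DP with $\delta_0=4B\xi+(2\ell+1)e^{-\ell}$. Compose $2M$ rounds with $\delta'=e^{-\ell}$. The first parameter is at most $2\sqrt{M\ell}\,\varepsilon_0+4M\varepsilon_0^2\le\varepsilon$. The second is $2M\delta_0+e^{-\ell}\le\delta$.

**Accuracy.** Let $\mathcal T$ consist of the MFIs at thresholds $\tau$ and $\tau-2g$, so $|\mathcal T|\le2M$. Consider a round whose isolation step is accurate and does not abort. If it stops, then $q(\emptyset,\emptyset)<g$, and by Lemma 3(b) every itemset with support at least $\tau$ is covered.

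Otherwise let $W$ be the witness. There is $T\in\mathcal T$ with $W\subseteq T$ and $\lambda_W(T)<4g$. Indeed, if $|\theta(W)-\tau|<2g$, take an MFI at $\tau-2g$ containing $W$. If not, take $T=W$. In both cases $T$ is uncovered. By (4), every transaction of $E=E(D)$ contains $T$.

All but fewer than $B$ transactions of $D_W$ have $\Delta$ copies in $E$. Therefore
$$|K_E(Y)|\le A\ \Longrightarrow\ \lambda_W(Y)\le B+A/\Delta\le\alpha-2g. \tag{5}$$
The set $K_{D_W}(Y)$ determines $K_E(Y)$. So (5) and Lemma 3(a) show that $E$ is $A$-tame.

By Theorem 2, except with probability $\xi$, slicing returns $S\supseteq T$ with $|K_E(S)|\le A$. By (5),
$$\theta(S)\ge\theta(W)-(\alpha-2g)>\tau-\alpha.$$
Thus each round that does not stop covers a new member of $\mathcal T$. If all $2M$ rounds run, all MFIs at $\tau$ are covered. The total failure probability is at most $2M\big((2\ell+1)e^{-\ell}+2^{-\ell}+\xi\big)\le\beta$.

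**Running time.** If $W$ has positive value in the definition of $q$, its closure is uncovered and has at least that value. So it suffices to scan the closed itemsets with support above $\tau-2g$. These can be listed in time polynomial in their number and the input size [24]. In the definition of $\mu$, it suffices to try the at most $d+1$ sets $Y=\{i:\lambda_W(i)<z\}$. The database $E$ is stored by multiplicities. All other steps take polynomial time. ∎

## VI. LOWER BOUNDS

### A. Approximate Privacy

The next theorem allows any running time and any output format. It even permits the algorithm to miss itemsets with support below $\tau+\alpha$.

*Theorem 3 (Optimality of PrivCover).* There are constants $c,m_0>0$ with the following property. Let $m\ge m_0$, $d\ge Mm$, $\varepsilon\le1$ and $\delta\le\varepsilon/(Mm^2)$. Let $\alpha\ge1$ and $\tau\ge6\alpha+3$ be integers. Suppose an $(\varepsilon,\delta)$-DP algorithm succeeds with probability at least $2/3$ on every database that is $(M,m)$-compact on $[\tau-\alpha,\tau+\alpha]$. Success means reporting all itemsets with support at least $\tau+\alpha$, and none with support below $\tau-\alpha$. Then
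$$\alpha\ \ge\ \frac{c\,\sqrt M\,m^{1/3}}{\varepsilon\,(\ln m)^{5/3}}.$$

The idea is to place items along a line, in order of support. The fraction of reported items must rise from 0 to 1 along the line. Privacy limits how many intervals of each length can contain a detectable part of this rise.

*Proof:* **The instance.** Let $h=\lfloor\frac23\log_2m\rfloor$. Take $M$ disjoint blocks of $m$ items, and construct each block independently as follows.

Consider positions $0,\dots,2^h$. For $0\le k\le h$, the intervals of *level $k$* are $[a2^{h-k},(a+1)2^{h-k}]$ for $0\le a<2^k$. A position that first appears as an endpoint at level $k$ receives
$$s_k=\lfloor m/(2^{k+1}(h+1))\rfloor$$
items. This uses at most $m$ items, and the rest go to position 0. The assignment is uniformly random subject to these sizes. Each endpoint of a level-$k$ interval has at least $s_k$ items.

Let $\gamma=1/(24(h+1))$. Independently, each interval $v$ is *soft* with probability $\gamma$. A soft interval draws $p_v$ with density $1/(\pi\sqrt{p(1-p)})$ on $(0,1)$. Every other interval has $p_v=1$.

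The database has $\tau-\alpha-1$ copies of each block, and $n=4\alpha+2$ *special* transactions. In each block, a special transaction $x$ independently picks a uniform level-$h$ interval $[t-1,t]$, its *leaf*. For each of the $h+1$ intervals $v$ containing that leaf, it draws an independent bit $b_{x,v}$ with mean $p_v$. If all these bits are 1, then $x$ is *active* in the block and contains its items at positions at least $t$. Otherwise it contains no item of the block.

An itemset meeting two blocks has support at most $n<\tau-\alpha$. Within a block, the sets of transactions containing the individual items are nested. So each block contributes at most one MFI at any threshold of at least $\tau-\alpha$. The database is therefore always compact.

**The total rise.** For an interval $v$, let $\rho_v$ be the fraction of items at its right endpoint that are reported as singletons, minus this fraction at its left endpoint.

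Items at position 0 have support $\tau-\alpha-1$. A special transaction is inactive in a given block with probability at most $1/24$. By Markov's inequality, with probability at least $11/12$ at least half are active, and then items at position $2^h$ have support at least $\tau+\alpha$. Hence, in each block,
$$\mathbb E\rho_{[0,2^h]}\ge\tfrac23-\tfrac1{12}-\tfrac13=\tfrac14. \tag{6}$$

Call a level-$k$ interval $v$ *steep* if $|\rho_v|>\vartheta_k$, where
$$\vartheta_k=\sqrt{6\ln m/s_k}=O\big(\ln m\cdot\sqrt{2^k/m}\big).$$
Let $\phi_v$ indicate that $v$ is steep. Let $N_k$ be the expected number of steep level-$k$ intervals, averaged over the blocks.

**Few intervals are steep.** Let $f_v(p)$ be the mean of $\phi_v$ when $p_v$ is set to $p$. This is a polynomial in $p$.

If $p=0$, no active transaction has its leaf in $v$. The items at the two endpoints of $v$ then occur in exactly the same transactions. Given the database and the union of these items, their split between the two endpoints is uniform. Hoeffding's inequality for sampling without replacement gives
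$$f_v(0)\le4\exp(-s_k\vartheta_k^2/2)=4/m^3.$$

Let $G(p)=\Pr[p_v>p]$. If $v$ is soft and contains the leaf of $x$, put
$$\zeta_{x,v}=\frac{\pi G(p_v)}{\gamma}\cdot\frac{b_{x,v}-p_v}{\sqrt{p_v(1-p_v)}}.$$
Otherwise put $\zeta_{x,v}=0$. Differentiating the probabilities of the bits gives
$$f_v'(p)=\mathbb E\Big[\phi_v\sum_x\frac{b_{x,v}-p}{p(1-p)}\ \Big|\ p_v=p\Big],$$
where the sum is over the special transactions whose leaf lies in $v$. Integrating against the density of $p_v$ yields
$$\sum_x\mathbb E[\phi_v\zeta_{x,v}]=\int_0^1f_v'(p)G(p)\,dp=\mathbb E\phi_v-f_v(0). \tag{7}$$

Fix $k$ and $x$. Let $U=\sum_v\phi_v\zeta_{x,v}$ and $R=\sum_v|\zeta_{x,v}|$, summing over the level-$k$ intervals of all blocks. Let $\phi_v'$ and $U'$ be defined in the same way, but from the output on the database with $x$ removed.

Condition on everything except the leaves and bits of $x$, using independent coins for the run without $x$. This fixes every $\phi_v'$. The $\zeta_{x,v}$ have mean zero and are uncorrelated, since different blocks are independent and at most one is nonzero per block. They satisfy
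$$\mathbb E\zeta_{x,v}^2\le(\pi/\gamma)^22^{-k},\qquad\mathbb E|\zeta_{x,v}|\le(\pi/\gamma)2^{-k}.$$
Privacy gives $\mathbb E\phi_v'\le3\,\mathbb E\phi_v+\delta$. Consequently,
$$\mathbb EU'=0,\qquad\mathbb EU'^2\le(\pi/\gamma)^2M(3N_k2^{-k}+\delta),\qquad\mathbb ER\le\pi M/\gamma.$$

Now fix the whole instance, so that $|U|,|U'|\le R$. Apply privacy to the positive and negative parts of $U$, and then average over the instance. This gives
$$\mathbb EU\le\mathbb EU'+2\varepsilon\,\mathbb E|U'|+2\delta\,\mathbb ER.$$
Sum over $x$, use (7), and divide by $M$. With $\kappa=2\pi\varepsilon n/(\gamma\sqrt M)$, we obtain
$$N_k\le4\cdot2^k/m^3+\kappa\sqrt{3N_k2^{-k}+\delta}+\kappa\sqrt M\,\delta/\varepsilon.$$

If $\kappa>m^{1/3}$, the theorem already holds. Otherwise use the bound on $\delta$ and the inequality $\kappa\sqrt{3N_k2^{-k}}\le N_k/2+3\kappa^22^{-k}/2$. Together with the trivial bound $N_k\le2^k$, these give, for large $m$,
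$$N_k\le\min\{2^k,\ 3\kappa^22^{-k}\}+6m^{-2/3}. \tag{8}$$

**Combining the levels.** In each block, start from $[0,2^h]$ and repeatedly bisect steep intervals of level below $h$. The rises of the resulting intervals sum to $\rho_{[0,2^h]}$.

A resulting interval of level $k$ that is not steep contributes at most $\vartheta_k$. If $k\ge1$, its parent is steep. A steep interval of level $h$ contributes at most 1. By (6),
$$\tfrac14\le\vartheta_0+2\sum_{k=1}^hN_{k-1}\vartheta_k+N_h.$$
Splitting the sum at $2^k\approx\kappa$ gives two geometric series, so
$$\sum_{k\ge0}\min\{2^k,3\kappa^22^{-k}\}\,2^{k/2}=O(\kappa^{3/2}).$$
Substituting (8), we get
$$\tfrac14\le O\Big(\frac{\kappa^{3/2}\ln m}{\sqrt m}+\frac{\kappa^2}{m^{2/3}}\Big)+o(1),$$
where $o(1)$ depends only on $m$. Thus $\kappa=\Omega(m^{1/3}/(\ln m)^{2/3})$. Since $n=4\alpha+2$ and $1/\gamma=O(\ln m)$, the theorem follows. ∎

### B. Pure Privacy and a Single Threshold

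Two standard arguments show that the cube root needs both $\delta>0$ and an assumption beyond the threshold $\tau$ itself. In both, let $\tau\ge6\alpha+3$.

**Pure privacy.** Under $\varepsilon$-DP, with $\varepsilon\le1$ and success probability $2/3$, error $O(Mm\log(d+1)/\varepsilon)$ is achievable on compact databases. Take $\alpha$ even and $t=\tau-\alpha/2$. Apply the exponential mechanism to all lists of at most $M$ itemsets of length at most $m$. The penalty of a list is the largest amount by which a member's support falls below $t$, or an uncovered itemset's support exceeds $t$. The MFIs at $t$ have penalty 0, and a penalty below $\alpha/2$ implies $\alpha$-accuracy.

Conversely, let $d\ge2Mm$. Take $M$ blocks of $\lfloor d/M\rfloor$ items, and $\tau-\alpha-1$ copies of each block. Add $2\alpha+1$ copies of an itemset $X$ having $m$ items in each block. This database is compact, and an accurate output determines $X$. The packing argument [25] gives
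$$\tfrac23\,e^{-\varepsilon(2\alpha+1)}\lfloor d/(Mm)\rfloor^{Mm}\le1.$$
So under pure privacy the error is linear in $Mm$, up to logarithmic factors.

**A single threshold.** Suppose the MFIs are bounded only at $\tau$. Take $M$ blocks of $m$ items, $\tau-\alpha-1$ copies of each block, and $\alpha+1$ arbitrary further transactions over these items. There are at most $M$ MFIs at $\tau$.

An $\alpha$-accurate output includes each item present in all the further transactions, and excludes each item absent from all of them. This is the marking condition of a fingerprinting code of length $Mm$. By [16], [17], it forces $\alpha=\tilde\Omega(\sqrt{Mm})$ for constant $\varepsilon$ and $\delta=o(1/\alpha)$.

## VII. CONCLUSION

This paper determines what superset-first mining can achieve on databases that have few MFIs at every threshold near $\tau$. Under approximate differential privacy, in the parameter range of Theorems 1 and 3, the optimal error is $\sqrt M\,m^{1/3}/\varepsilon$ up to polylogarithmic factors. Under pure differential privacy it is linear in $Mm$.

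The result is asymptotic. The logarithmic factors in *PrivCover* are large, and we have not evaluated it experimentally. Reducing them, and finding the optimal error when the MFIs are bounded only at $\tau$, remain open.
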